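# A Two-Price Proof of the Optimality Equation for Adaptive Market Making Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automated market maker breaks even, in the sense of Glosten and Milgrom, if the net price of each trade equals the posterior mean of the asset's value. Nadkarni, Kulkarni and Viswanath showed that its demand curve then obeys a first-order differential equation and starts at a fixed point of the posterior mean. We obtain both conclusions from one algebraic identity that compares the trades made at two prices. As in their theorem, the posterior mean is differentiable, the curve is non-increasing, and every price other than the starting one produces a nonzero trade. Our proof differentiates no integral, and it shows that the curve is automatically differentiable away from the starting price.

One reserve constraint in their statement can fail as printed. We prove it with the direction of a limit reversed, and we prove the printed form when the posterior mean has nonzero slope at the starting price. We also correct their solution formulas for the Gaussian and lognormal models with known positive variances.

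## 1 Introduction

An automated market maker (AMM) commits to a price schedule before it knows who will trade against it. A large purchase suggests that the asset is worth more than was thought, so the schedule must charge for the information in the order. Competition keeps it from charging more. This leads to the rule of Glosten and Milgrom [3]: price each trade at the expected value of the asset given that trade.

**The optimality equation.** Nadkarni, Kulkarni and Viswanath [10] apply this rule to a demand curve $g$, which gives the asset reserve at each price. Write $\beta(p)$ for the expected value of the asset when the trader's estimate is $p$. Their main theorem [10, Theorem 1] says that a curve which follows the rule, starting from price $p_0$ and reserve $x_0$, satisfies

$$(\beta(p)-p)\,g'(p)+\beta'(p)\,(g(p)-x_0)=0,\qquad \beta(p_0)=p_0 .$$

**The existing derivation.** The argument in [10] is short but formal. It writes the rule as an integral equation, replaces $dg$ by $g'\,dp$, divides by $\beta$ and applies the Leibniz rule. A separate limit of a quotient gives the fixed point. Replacing $dg$ by $g'\,dp$ presumes absolute continuity, which the model does not supply, so a further discussion is needed to readmit a jump at $p_0$.

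**Comparing two prices.** We compute the cost of moving the pool from one price to another in two ways. It is the quantity traded times some intermediate price. It is also the difference of two break-even payments. Equating these gives an exact finite-difference form of the differential equation, valid with or without jumps.

### 1.1 Our contributions

**A proof from one identity** (Section 4). For differentiable $\beta$, we read both the fixed point and the differential equation off this identity (Theorem 1). One more inequality shows that $g$ is differentiable away from $p_0$.

**The reserve constraints** (Section 4). The numeraire constraint in [10] is printed with a left limit, and in that form it has a counterexample. It always holds with a right limit. The printed form holds when $\beta'(p_0)\ne0$ (Proposition 2).

**Corrected special cases** (Section 5). We find all optimal curves in the lognormal model, and in the Gaussian model when the price estimate is positive. In both, the variances are known and positive. The operating points agree with [10, Theorems 2 and 3], but the curves displayed there need correction. Theorem 1 does not depend on this section.

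## 2 Related work

**Automated market makers:** The demand curve formalism follows Milionis, Moallemi and Roughgarden [8]. Our starting point, equation (2) below, is the mean value property of a Stieltjes integral. It is also the usual pair of incentive inequalities from auction theory [9], written out for AMMs in the proof of [8, Proposition 2.1]. Theorem 1 is due to [10], and we know of no later proof of it.

**Competitive price schedules:** Differential equations for zero-profit schedules go back at least to Glosten [2]. DeMarzo and Duffie [1] obtain a power-law schedule in a signaling model with linear payoffs, close to our Gaussian case. The incompatibility of that case with finite reserves is akin to the market breakdown studied in [2, 6].

**Differentiability from incentives:** The idea of proving differentiability by comparing nearby types is due to Mailath [5]. Mailath and von Thadden [7] extend it to the models of [1, 2]. Those papers treat general payoffs. Here the payoff is linear, so the comparison is an exact identity and needs no Taylor expansion or preliminary continuity argument. We use no result from the papers above as a black box.

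## 3 Preliminaries and model

We use the model of [10]. We fix one time step, condition on the history $\mathcal H$ before it, and drop the time index. Quoted prices range over $(0,\infty)$. The word "between" includes the endpoints.

**Trader behavior:** The external price $p_{ext}$ is hidden, and the trader holds a noisy estimate $p_{trad}$ of it. The distributions enter only through

$$\beta(p)=E[\,p_{ext}\mid \mathcal H,\ p_{trad}=p\,].$$

**Market maker:** The pool holds $x_0$ units of the asset and $y_0$ of the numeraire. It publishes an operating point $p_0$ and a *demand curve*, which is a non-increasing real function $g$ with $g(p_0)=x_0$.

**Trade actions:** A trader with estimate $p$ moves the pool to $p$. The signed quantity bought and the signed payment are

$$q(p)=x_0-g(p),\qquad m(p)=\int_{p_0}^{p}s\,dq(s). \tag{1}$$

The integral is an oriented Riemann–Stieltjes integral, which exists because $q$ is monotone. The numeraire reserve becomes $y(p)=y_0+m(p)$. Under the normalization $y(0+)=0$ used in [10], this equals $-\int_0^p s\,dg(s)$. Section 4 needs neither this normalization nor nonnegative reserves.

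Take any two prices $p,r$. In a Riemann–Stieltjes sum for $m(r)-m(p)$, the increments of $q$ all have one sign, and each is multiplied by a number between $p$ and $r$. Hence

$$m(r)-m(p)=c\,\bigl(q(r)-q(p)\bigr)\quad\text{for some $c$ between $p$ and $r$.} \tag{2}$$

**Objective:** As in [10, equations (3) and (7)], the curve is *optimal* if the net price $m(p)/q(p)$ equals $\beta(p)$ for every $p\neq p_0$. Since $m$ and $q$ both vanish at $p_0$, this means

$$q(p)\neq0\ \text{ for } p\ne p_0,\qquad m(p)=\beta(p)\,q(p)\ \text{ for all } p. \tag{3}$$

The first condition says only that the net price is defined. Without it, a constant curve would be optimal at every operating point, and the fixed point assertion would be false.

## 4 Differential equation for the optimal curve

Let $g$ be optimal. Substituting $m=\beta q$ in (2) and collecting terms gives

$$\boxed{\ \bigl(c-\beta(r)\bigr)\bigl(q(r)-q(p)\bigr)=\bigl(\beta(r)-\beta(p)\bigr)\,q(p)\ } \tag{4}$$

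for any prices $p,r$ and some $c$ between them.

**Theorem 1.** *Let $\beta$ be differentiable and let $g$ be an optimal demand curve.*

*(a) The operating point satisfies $\beta(p_0)=p_0$.*

*(b) At every $p\ne p_0$, the curve $g$ is differentiable and*

$$(\beta(p)-p)\,g'(p)+\beta'(p)\,g(p)-\beta'(p)\,x_0=0. \tag{5}$$

*(c) The sides $p<p_0$ and $p>p_0$ can be solved separately: joining one side of $g$ to the opposite side of any optimal curve with the same $p_0,x_0$ gives an optimal curve.*

*(d) The reserves satisfy $g(p_0-)\ge x_0$ and $y(p_0+)\ge y_0$.*

*Proof.* (a) Put $p=p_0\ne r$ in (4). Since $q(p_0)=0\ne q(r)$, we get $\beta(r)=c$, which lies between $p_0$ and $r$. Let $r\to p_0$.

(b) Divide (4) by $r-p$ and let $r\to p$. Since $c\to p$, we get

$$(p-\beta(p))\,q'(p)=\beta'(p)\,q(p), \tag{6}$$

which is (5). The derivative $q'(p)$ exists because the right side converges and the factor $c-\beta(r)$ has a nonzero limit. Indeed, for any $w$ strictly between $p_0$ and $p$,

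$$(p-\beta(p))\,q(p)=\int_{p_0}^{p}(p-s)\,dq(s)\ \ge\ (p-w)\,q(w)>0 .$$

(c) The joined curve is non-increasing, and condition (3) at $p$ involves the curve only between $p_0$ and $p$.

(d) The function $g$ is non-increasing, and $y$ is non-decreasing by (2). ∎

**What the proof uses:** If $g'$ is assumed to exist, as it is in [10], part (b) ends at (6). That step uses only $m=\beta q$, so (5) holds wherever $g$ and $\beta$ are both differentiable, even if some prices produce no trade. Part (a) needs only continuity of $\beta$ at $p_0$ and nonzero trades at prices arbitrarily close to $p_0$.

**The constraint as printed:** In [10], the second constraint in (d) appears, without proof, as $y(p_0-)\ge y_0$. This cannot hold for every optimal curve. Let $x_0,y_0>0$ and let the external price be known, so that $\beta\equiv p_0$. Consider the constant sum curve, with $g=x_0+y_0/p_0$ below $p_0$ and $g=0$ above it. Every trade is priced at $p_0$, so the curve is optimal, yet $y(p_0-)=0$.

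We therefore read the direction of the limit as a misprint. The printed form is nevertheless true whenever $\beta$ has nonzero slope at $p_0$, as Appendix A deduces from (4).

**Proposition 2.** *In Theorem 1, suppose also that $\beta'(p_0)\neq0$. Then $g$ and $y$ are continuous at $p_0$. In particular, both constraints printed in [10] hold with equality.*

## 5 Optimal solutions for special cases

The following converse reduces the search for all optimal curves to finding one solution of (6). The proofs for this section are in Appendices B and C.

**Proposition 3.** *Let $\beta$ be differentiable with $\beta(p_0)=p_0$. A demand curve that satisfies $q(p)\ne0$ and (6) at every $p\ne p_0$ is optimal. The optimal curves with the same $p_0,x_0$ are then exactly those obtained by multiplying $q$ by a positive constant on each side of $p_0$.*

In the *Gaussian model*, the external price is a random walk from a known initial value, with $\mathcal N(0,\sigma^2)$ steps. After each step, a trader sees it with $\mathcal N(0,\eta^2)$ noise. All steps and noises are independent, and $\sigma,\eta>0$ are known. The *lognormal model* makes the same assumptions about log prices.

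Let $\mu$ and $v$ be the mean and variance, given $\mathcal H$, of $p_{ext}$ in the first model and of $\log p_{ext}$ in the second. Put

$$K=\frac{v}{v+\eta^2}\in(0,1),\qquad \gamma=\frac{K}{1-K}.$$

Here $K$ is the Kalman gain [4]. Below, upper signs refer to $p>p_0$ and lower signs to $p<p_0$.

**Theorem 4.** *In the Gaussian model with $\mu>0$, the only fixed point of $\beta$ is $p_0=\mu$. The optimal curves are exactly*

$$g(p)=x_0\mp C_\pm\,|p-p_0|^{\gamma},\qquad C_\pm>0 .$$

*None of them keeps the asset reserve nonnegative at all prices.*

**Theorem 5.** *In the lognormal model, the only positive fixed point of $\beta$ is $p_0=e^{\mu+v/2}$. The optimal curves are exactly*

$$g(p)=x_0\mp C_\pm\,\bigl|1-(p_0/p)^{1-K}\bigr|^{\gamma},\qquad C_\pm>0 .$$

*Both reserves are nonnegative at all prices if and only if $C_+\le x_0$ and $C_-\le y_0/p_0$.*

For example, $K=1/2$ and $C_\pm=x_0$ give the constant product curve $g(p)=x_0\sqrt{p_0/p}$. This agrees with the computation of $\beta$ for that curve in [10, Section 6].

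**Comparison with the published formulas:** The posterior variance, denoted $P_{t|t}$ in [10], equals $(1-K)v$. Our operating points are therefore those of [10, Theorems 2 and 3]. The curves in [10, equations (15) and (17)] differ from ours in three ways.

- They equal $x_0+y_0/p_0$ below $p_0$. The left side of (5) is then $\beta'(p)\,y_0/p_0$, which is nonzero if $y_0>0$.
- Above $p_0$ they allow a jump and a truncation at zero reserves. Proposition 2 excludes the jump. On a truncated stretch the left side of (5) is $-\beta'(p)\,x_0$, which is nonzero if $x_0>0$.
- The lognormal formula has a factor $p^{K}$ where $p^{-K}$ is needed.

## 6 Conclusion and future work

**One identity:** The fixed point condition is identity (4) with one price placed at $p_0$. The differential equation is the same identity with the two prices brought together.

**Exhausted reserves:** Condition (3) conditions on the trader's exact estimate. Once a reserve runs out, different estimates produce the same trade. Conditioning only on the observed trade is a natural way to revisit the Gaussian model with finite reserves.

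## A Proof of Proposition 2

Fix one side of $p_0$, and let $J$ be the limit of $q$ at $p_0$ from that side. Take $r$ on that side and $p$ strictly between $p_0$ and $r$. In (4), the number $c$ lies between $p_0$ and $r$. So does $\beta(r)$, by the proof of Theorem 1(a). Hence $|c-\beta(r)|\le|r-p_0|$, and letting $p\to p_0$ gives

$$|\beta(r)-\beta(p_0)|\,|J|\le |r-p_0|\,|q(r)-J| .$$

Divide by $|r-p_0|$ and let $r\to p_0$ to get $\beta'(p_0)J=0$. Thus $J=0$ on both sides, so $g=x_0-q$ and $y=y_0+\beta q$ are continuous at $p_0$. ∎

## B Proof of Proposition 3

Dividing (2) by $r-p$ and letting $r\to p$ shows that $m'(p)=p\,q'(p)$ for $p\ne p_0$. Equation (6) therefore says that $m-\beta q$ has zero derivative, so it is constant on each side. By (2) again,

$$m(p)-\beta(p)q(p)=(c-\beta(p))\,q(p)$$

with $c$ between $p_0$ and $p$. This tends to $0$ as $p\to p_0$, because $q$ is bounded near $p_0$. Both constants vanish, so the curve is optimal.

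By the proof of Theorem 1(b), every optimal curve satisfies $(\log|q|)'=\beta'/(p-\beta)$ on each side. This determines $q$ there up to a constant factor, which is positive by monotonicity. Conversely, such a rescaling preserves monotonicity and (3). ∎

## C Proof of Theorems 4 and 5

**The posterior.** We recall the standard Gaussian update. Let $X\sim\mathcal N(\mu,v)$, and let $S$ be $X$ plus independent $\mathcal N(0,\eta^2)$ noise. The variables $X-KS$ and $S$ are jointly Gaussian with covariance $v-K(v+\eta^2)=0$, so they are independent. The first has mean $(1-K)\mu$ and variance $(1-K)v$. Therefore

$$X\mid S=s\ \sim\ \mathcal N\bigl((1-K)\mu+Ks,\ (1-K)v\bigr). \tag{7}$$

Adding the next step of the walk keeps this law Gaussian. By induction, (7) applies at every trade, with $v\ge\sigma^2>0$.

By Theorem 1(a) and Proposition 3, it remains in each model to find the fixed points of $\beta$ and one strictly increasing solution $q$ of (6) with $q(p_0)=0$.

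**Gaussian model.** By (7), $\beta(p)=\mu+K(p-\mu)$, whose only fixed point is $p_0=\mu$. The strictly increasing function $q=\pm|p-p_0|^\gamma$ satisfies

$$\frac{q'}{q}=\frac{\gamma}{p-p_0}=\frac{\beta'}{p-\beta}.$$

This gives the stated family. Each member has $g(p)\to-\infty$ as $p\to\infty$.

**Lognormal model.** By (7) and the formula for a lognormal mean,

$$\beta(p)=\exp\!\Bigl((1-K)\mu+K\log p+\tfrac12(1-K)v\Bigr)=p_0^{1-K}p^K,\qquad p_0=e^{\mu+v/2}.$$

The only positive fixed point is $p_0$. Put $u=(p_0/p)^{1-K}$, so that $\beta=pu$, $\beta'=Ku$ and $u'=-(1-K)u/p$. The strictly increasing function $q=\pm|1-u|^\gamma$ satisfies

$$\frac{q'}{q}=\frac{-\gamma u'}{1-u}=\frac{Ku}{p(1-u)}=\frac{\beta'}{p-\beta}.$$

This gives the stated family. For each member, $g$ decreases to $x_0-C_+$ as $p\to\infty$. For $p<p_0$, the identity $\beta=p_0u^{-\gamma}$ gives

$$y(p)=y_0-C_-\,p_0\,(1-1/u)^\gamma,$$

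which decreases to $y_0-C_-p_0$ as $p\to0$. Since $g$ and $y$ are monotone, these limits are their infima, and the reserve criterion follows. ∎
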